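\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{times}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\Online}{\mathbf{Online}}
\newcommand{\OPT}{\mathbf{OPT}}

\begin{document}

\title{The Optimal Deterministic Competitive Ratio of Dynamic Replication\\ Is $3-2/\gamma$ for Storage Cost Ratios $\gamma\ge 9/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online replication of a data object over servers that have different storage cost rates and a common transfer cost. Zuo, Tang, Lee and Cai gave a deterministic algorithm with competitive ratio $\max\{2,\min\{\gamma,3\}\}$, where $\gamma$ is the ratio of the highest to the lowest storage cost rate. They showed that ratio $2$ cannot be guaranteed for $\gamma>4$ and asked for the gap to be closed. In their model, where the initial server is arbitrary and no additive constant is allowed, we prove that the best deterministic ratio that can be guaranteed in terms of $\gamma$ is exactly $3-2/\gamma$ for every $\gamma\ge 9/4$. Both the algorithm and the lower bound are new. This formula does not extend down to $\gamma=2$: the best ratio is exactly $\gamma$ for $2<\gamma\le 2+\varepsilon_0$, where $\varepsilon_0>0$ is a small absolute constant. Between these two ranges, our bounds differ by less than $0.06$. We also give an algorithm that is $5/2$-competitive for every $\gamma$ if the object starts at the cheapest server, or if one transfer is allowed as an additive cost.
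\end{abstract}

\section{Introduction}

A service that runs at several cloud or edge sites must decide where to keep its data. A copy at a site is charged for as long as it is stored. A site without a copy has to fetch the data, and pay for the traffic, whenever it needs them. Since future accesses are unknown, the service has to weigh these two costs online.

In this paper, we consider the version of this problem in which storage prices vary from site to site and all transfers cost the same. Each site on its own faces a ski-rental problem~\cite{karlin}, for which the best deterministic ratio is $2$. The sites are coupled because some copy must exist at all times, and the last remaining copy may be at an expensive site. We ask how much this coupling raises the competitive ratio, as a function of the ratio $\gamma$ between the highest and lowest storage prices.

\medskip
\noindent\textbf{Related work.}
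The model goes back to Veeravalli~\cite{veeravalli}. For identical storage prices, Bar-Yehuda \emph{et al.}~\cite{baryehuda} obtained a logarithmic ratio in general networks. When the transfer costs are identical as well, Wang \emph{et al.}~\cite{wang19} obtained ratio $3$, and Zuo, Tang and Lee~\cite{predictions} reduced it to $2$ in a study of algorithms with predictions. Randomized storage periods are studied in~\cite{randomized}. We consider only deterministic algorithms.

For distinct storage prices, Wang \emph{et al.}~\cite{wang21,wang23} proposed an algorithm and claimed ratio $2$, assuming that the object starts at the cheapest server. Zuo, Tang, Lee and Cai~\cite{source}, whose work is the closest to ours, refuted this claim (see also~\cite{predictions}). They designed a $\max\{2,\min\{\gamma,3\}\}$-competitive algorithm, and used two servers to show that ratio $2$ cannot be guaranteed when $\gamma>4$. To our knowledge, these are the best deterministic bounds known. Closing the gap between them is the open question of~\cite{source}.

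Let $C(\gamma)$ be the best deterministic ratio that can be guaranteed for all systems with storage cost ratio at most $\gamma$ and all initial servers, with no additive constant. We prove the following.
\begin{enumerate}
\item We show that $C(\gamma)\ge 3-2/\gamma$ for all $\gamma\ge2$, using three servers (Section~\ref{sec:lower}). In particular, no constant below $3$ works for all $\gamma$.
\item We give an algorithm with ratio $\max\{19/9,\,3-2/\gamma\}$ for any number of servers (Section~\ref{sec:alg}). It improves on the bound of~\cite{source} for every $\gamma>19/9$, and it yields
\[
C(\gamma)=3-\frac{2}{\gamma}\qquad\text{for all }\gamma\ge \frac94 .
\]
\item We show that $C(\gamma)=\gamma$ for $2<\gamma\le2+\varepsilon_0$, for an absolute constant $\varepsilon_0>0$ (Section~\ref{sec:lower}). The lower bound holds for any initial server and any additive constant. Hence no deterministic algorithm attains the guarantee claimed in~\cite{wang21,wang23}, even in the setting of those papers.
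\item We give a second algorithm whose cost is at most $5/2$ times the optimum plus one transfer, for every $\gamma$ (Section~\ref{sec:second}). The extra transfer is not needed if the object starts at the cheapest server.
\end{enumerate}
We do not determine $C(\gamma)$ for $2+\varepsilon_0<\gamma<9/4$. There, the upper and lower bounds are within $10/171<0.06$ of each other.

\section{Problem Definition}
\label{sec:def}

We follow the model of~\cite{source}. There are $n$ servers $s_1,\dots,s_n$. A copy of the object at $s_i$ costs $\mu(s_i)$ per time unit, where $0<\mu(s_1)\le\dots\le\mu(s_n)$, and $\gamma=\mu(s_n)/\mu(s_1)$. At any moment, a server with a copy may create a copy at another server by a transfer of cost $\lambda$. Dropping a copy is free, but at least one copy must exist at all times. At time $0$, the only copy is at a given server $s_g$.

Requests $r_1,\dots,r_m$ arise at times $0<t_1<\dots<t_m$. Request $r_j$ arises at server $s[r_j]$, whose rate is written $\mu[r_j]$. That server must hold or receive a copy at time $t_j$. A dummy request $r_0$ arises at $s_g$ at time $t_0=0$. An online algorithm knows the rates and $\lambda$, and learns of each request when it arises.

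Let $\Online$ and $\OPT$ be the costs incurred during $[0,t_m]$ by the online algorithm and by an optimal offline strategy.\footnote{The analysis in~\cite{source} also charges the online algorithm for the rest of the regular copies (defined below) that outlive $r_m$ at servers other than $s[r_m]$. Proposition~\ref{prop:online}, and hence Theorem~\ref{thm:main}, holds with the same proof under that convention.} The algorithm is \emph{$c$-competitive} if $\Online\le c\cdot\OPT$ for every request sequence. Thus $C(\gamma)$ is the infimum of all $c$ such that every system with storage cost ratio at most $\gamma$, with any $s_g$, admits a deterministic $c$-competitive algorithm.

We choose the units of cost and time so that
\[
\lambda=1\qquad\text{and}\qquad \mu(s_1)=1 .
\]
A \emph{gap} is the interval $G=(q,q']$ between two consecutive requests at one server, counting $r_0$. We write $|G|$ for its length and $\mu_G$ for the rate of its server. We let $n'$ be the number of servers other than $s_g$ that receive a request, and we write $a^+=\max\{a,0\}$.

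\section{Revisiting Zuo \emph{et al.}'s Algorithm}
\label{sec:revisit}

In the algorithm of~\cite{source}, a server of rate $\mu$ keeps a \emph{regular copy} for $1/\mu$ time units after each of its requests. Suppose the last regular copy in the system expires. If its rate is at most $3$, it stays where it is. Otherwise it moves to $s_1$ at once. In the first case a long silence gives a ratio close to that rate. In the second case an immediate request at the vacated server gives a ratio close to $3$.

It is natural to postpone the move, as Wang \emph{et al.}~\cite{wang21,wang23} also do. The proof of Theorem~\ref{thm:lower} below suggests that a server of rate $\gamma$ should move the copy $1/(\gamma-1)$ time units after its request. This change alone does not give ratio $3-2/\gamma$.

For example, take rates $1,1,4$ and $s_g=s_2$, and let a request arise at $s_3$ just after time $3/4$. The copy at $s_2$ expires first and is dropped at time $1$. The copy at $s_3$ moves to $s_1$ just after time $13/12$, and then a request arises at $s_2$. In the limit, the online cost is $1+4/3$ for storage and $3$ for transfers. Keeping the copy at $s_2$ throughout costs only $13/12+1$. The ratio is $64/25$, which exceeds $3-2/4$.

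The loss comes from giving up a cheap copy in favor of an expensive one that barely outlives it. Our algorithm will therefore also change the rule for choosing which copy survives.

\section{Lower Bounds on Competitiveness}
\label{sec:lower}

Our first adversary, like that of~\cite{source}, starts the object at an expensive server and waits. The new ingredient is a second cheap server, which makes any destination chosen by the algorithm a wrong one.

\begin{Theorem}
\label{thm:lower}
Let $\gamma\ge2$. For three servers with rates $1,1,\gamma$ and $s_g=s_3$, no deterministic online algorithm is $c$-competitive with $c<3-2/\gamma$.
\end{Theorem}

\begin{proof}
Run the algorithm without requests, and let $\tau$ be the infimum of the times at which $s_3$ has no copy. If $\tau=\infty$, a request at $s_1$ at time $t$ gives $\Online\ge\gamma t$ and $\OPT\le1+t$. As $t$ grows, the quotient of these bounds tends to $\gamma\ge3-2/\gamma$.

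Otherwise, fix $\eta>0$. Choose a time $t'\le\tau+\eta$ at which $s_3$ has no copy, and let $t=t'+\eta$. The algorithm makes at least one transfer before $t$. If it makes exactly one, then just before $t$ the only copy is at one of the two cheap servers, say $s_1$. So in every case, a single request at time $t$ at either $s_2$ or $s_3$ brings the number of transfers to at least two, and $\Online\ge\gamma\tau+2$.

Offline, a request at $s_3$ can be served at cost $\gamma t$. A request at $s_2$ can be served at cost $1+t$, by moving the object there at time $0$. The adversary picks the cheaper of the two. Letting $\eta\to0$ gives
\[
c\ \ge\ \frac{\gamma\tau+2}{\min\{\gamma\tau,\,1+\tau\}},
\]
where the right side is infinite if $\tau=0$. For $\tau\le1/(\gamma-1)$, it equals $1+2/(\gamma\tau)$, which decreases in $\tau$. For $\tau\ge1/(\gamma-1)$, it equals $(\gamma\tau+2)/(1+\tau)$, which is nondecreasing because $\gamma\ge2$. Its value at $\tau=1/(\gamma-1)$ is $3-2/\gamma$.
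\end{proof}

When $\gamma$ is close to $2$, a longer request sequence gives a stronger bound. It forces every algorithm into a situation like the example of Section~\ref{sec:revisit}.

\begin{Theorem}
\label{thm:near}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $2<\gamma\le2+\varepsilon_0$, and take five servers with rates $1,1,\gamma,\gamma,\gamma$ and any initial server. For any $c<\gamma$ and any constant $b$, no deterministic online algorithm satisfies $\Online\le c\cdot\OPT+b$ on all request sequences.
\end{Theorem}

The proof is in Appendix~\ref{app:near}. The algorithm of~\cite{source} is $\gamma$-competitive for $2\le\gamma\le3$, so Theorem~\ref{thm:near} gives $C(\gamma)=\gamma>3-2/\gamma$ for $2<\gamma\le2+\varepsilon_0$.

\section{Our Online Algorithm and Analysis}
\label{sec:alg}

We keep the regular copies of~\cite{wang21,source}. In addition, we give each request a deadline, obtained by stretching the lifetime of its regular copy by a fixed factor. The copy that survives is the one with the latest deadline. Stretching adds more time at cheap servers, so a cheap copy can be retained even though an expensive regular copy outlives it.

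\subsection{Proposed Online Algorithm}

Set
\[
\Gamma=\max\Big\{\gamma,\frac94\Big\},\qquad
\beta=\frac1{\Gamma-1},\qquad
x=1+\beta=\Gamma\beta,\qquad
\delta=1-\frac2\Gamma,\qquad
c=2+\delta .
\]
All rates lie in $[1,\Gamma]$, and
\begin{equation}
\label{eq:param}
\delta+c\beta=1+\beta,\qquad \delta\ge\frac1{4\Gamma},\qquad 1<x\le\frac95 .
\end{equation}
The \emph{deadline} of $r_j$ is $d_j=t_j+x/\mu[r_j]$. At any time, the \emph{leader} is the request with the latest deadline so far, with ties resolved in favor of the newer request. One server, the \emph{anchor}, always holds a copy. The anchor is the leader's server until the leader's deadline, and $s_1$ afterwards. Algorithm~\ref{alg:main} gives the details. A request is processed before any expiration or deadline at the same instant.

\begin{algorithm}[t]
\caption{Replication with deadlines}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $d\gets d_0$; $\mathit{anchor}\gets s_g$; the copy at $s_g$ is regular until time $1/\mu(s_g)$
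\If{a request $r_j$ arises}
  \State transfer the object to $s[r_j]$ if it has no copy
  \State make the copy at $s[r_j]$ regular until time $t_j+1/\mu[r_j]$
  \If{$d_j\ge d$} \Comment{$r_j$ becomes the leader}
    \State $d\gets d_j$; $\mathit{anchor}\gets s[r_j]$
  \EndIf
\EndIf
\If{the time reaches $d$}
  \State transfer the object to $s_1$ if it has no copy
  \State $\mathit{anchor}\gets s_1$
\EndIf
\If{a copy is neither regular nor at the anchor}
  \State drop it
\EndIf
\end{algorithmic}
\end{algorithm}

In the example of Section~\ref{sec:revisit}, the deadline of $r_0$ is $4/3$, while that of the request at $s_3$ is about $13/12$. So $s_2$ remains the anchor and serves the final request locally.

\begin{Theorem}
\label{thm:main}
For any number of servers and any initial server, Algorithm~\ref{alg:main} is $\max\{19/9,\,3-2/\gamma\}$-competitive.
\end{Theorem}

The ratio in the theorem is $c=3-2/\Gamma$. The rest of this section proves it.

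\subsection{Preliminaries: Allocation of Online Cost}

The arrival times of the leaders divide $[0,t_m]$ into \emph{phases}. We ignore a final phase of length zero. For a phase $P$, let $p$ and $p'$ be its start and end. Let $\rho$ be the rate of its leader's server, and let $d=p+x/\rho$ be its leader's deadline. The requests arising in the open interval $(p,p')$ are the \emph{inner requests} of $P$.

No inner request is at the leader's server, since it would become a new leader. Moreover, every request that arises at a time $q<p'$, at a server of rate $\nu$, satisfies
\begin{equation}
\label{eq:deadline}
q+\frac{x}{\nu}\le d,\qquad\text{and hence}\qquad q\le d-\beta .
\end{equation}

Let $B_P$ be the storage cost of regular copies during $P$. Let $S_P$ be the \emph{special cost} of $P$. It consists of the storage cost of the anchor's copy while that copy is not regular, together with the transfer to $s_1$ at time $d$ if there is one. Put
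\[
u=\rho(p'-p)-1 .
\]
There are three types of phases.
\begin{itemize}
\item \textbf{Type-1} ($u\le0$). The leader's copy is regular throughout, so $S_P=0$.
\item \textbf{Type-2} ($0<u<\beta$). The leader's regular copy expires, but $p'<d$. Here $S_P=u$.
\item \textbf{Type-3} ($u\ge\beta$). The deadline is reached, and $S_P\le\beta+1+(p'-d)$.
\end{itemize}
In a Type-2 or Type-3 phase, the leader's regular copy contributes exactly $1$ to $B_P$.

All costs other than the special costs are compared with
\[
K=n'+\sum_{\text{gaps }G}\min\{1,\mu_G|G|\}.
\]
As in~\cite{source}, we charge the last regular copies of the servers to their first requests.

\begin{Proposition}
\label{prop:online}
We have $\sum_PB_P\le K$ and $\Online\le2K+\sum_PS_P$.
\end{Proposition}

\begin{proof}
During a gap $G$, the regular copy at its server costs $\min\{1,\mu_G|G|\}$. Counting $r_0$, there are $n'+1$ servers with requests. The regular copy after the last request of each costs at most $1$, and the one after $r_m$ costs nothing in $[0,t_m]$. This proves the first claim.

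A request needs a transfer only if it is the first one at a server other than $s_g$, or if it ends a gap with $\mu_G|G|>1$. These transfers cost at most $K$ in total. Every remaining cost is special.
\end{proof}

\subsection{Competitive Analysis by Pricing Time}

To bound $\OPT$ from below, we attach a price $z(t)$ to the requirement that a copy exist at time $t$. This is a Lagrangian relaxation in the spirit of the primal--dual method~\cite{buchbinder}. It lets us avoid any description of an optimal strategy.

\begin{Proposition}
\label{prop:dual}
For a piecewise constant function $z:[0,t_m]\to[0,1]$, let
\[
K_z=n'+\sum_{\text{gaps }G}\min\Big\{1,\int_G(\mu_G-z(t))\,dt\Big\}.
\]
Then $\OPT\ge K_z+\int_0^{t_m}z(t)\,dt$.
\end{Proposition}

\begin{proof}
Take any feasible strategy and lower the rate of every server at time $t$ by $z(t)$. The lowered rates are nonnegative. Since a copy always exists, the cost of the strategy falls by at least $\int_0^{t_m}z$.

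The remaining cost is at least $K_z$. Indeed, in each gap the server either receives a transfer or holds a copy throughout. In addition, each of the $n'$ servers receives a transfer no later than its first request. No cost is counted twice.
\end{proof}

Call $z$ \emph{admissible} if
\begin{equation}
\label{eq:adm}
\int_Gz(t)\,dt\le(\mu_G|G|-1)^+\qquad\text{for every gap }G .
\end{equation}
An admissible $z$ has $K_z=K$. We will construct one that satisfies $S_P\le\delta B_P+c\int_Pz$ in every phase.

\subsubsection{Choice of Prices}

The \emph{regular period} of a gap $G=(q,q']$ is the open interval from $q$ to $\min\{q',\,q+1/\mu_G\}$. The price is zero except in the following two cases.

In a Type-3 phase, let $z=1$ on $(d-\beta,p')$. This interval lies in the phase, by~\eqref{eq:deadline} applied to the leader.

In a Type-2 phase, call $\rho(t-p)$ the \emph{position} of time $t$. The times $p$, $p'$ and $d$ have positions $0$, $1+u$ and $x$. Put
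\[
y=\Gamma u .
\]
Since $u<\beta$, we have $y<1+u<x$. A time with position in $(0,y)$ is \emph{blocked} if it lies in the regular period of a gap that ends at an inner request of this phase. Let $z=\rho/\Gamma\le1$ at all unblocked times with position in $(0,y)$.

We will use two inequalities for a Type-2 phase. Take any request at a time $q<p'$, with position $\alpha$ (possibly negative), at a server of rate $\nu$. By~\eqref{eq:deadline},
\begin{equation}
\label{eq:rate}
\nu\ge\frac{\rho x}{x-\alpha}.
\end{equation}
Since $xu=\beta y$, it follows that
\begin{equation}
\label{eq:age}
\nu(p'-q)-1\ \ge\ \frac{x(1+u-\alpha)}{x-\alpha}-1\ =\ \frac{\beta(y-\alpha)}{x-\alpha}.
\end{equation}

\begin{Proposition}
\label{prop:adm}
The function $z$ is admissible.
\end{Proposition}

\begin{proof}
Let $G=(q,q']$ be a gap at a server of rate $\nu$. If $z$ vanishes on the regular period of $G$, then $\int_Gz\le(|G|-1/\nu)^+\le(\nu|G|-1)^+$, as required.

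Otherwise, let $P$ be the first phase that contains a time $t$ of this regular period with $z(t)>0$. Then $q<t<q'$, and $z$ vanishes on the part of $G$ before $P$. It is enough to find $\theta\in(q,q']$ with
\begin{equation}
\label{eq:theta}
\int_q^\theta z\le\nu(\theta-q)-1,
\end{equation}
because $z\le1\le\nu$ on $(\theta,q']$.

Suppose $P$ is of Type-3, so that $d-\beta<t<p'$. By~\eqref{eq:deadline}, no request arises in $(d-\beta,p')$. Hence $q\le d-\beta$ and $q'\ge p'\ge d$. We get $\int_q^dz=\beta=x-1\le\nu(d-q)-1$, again by~\eqref{eq:deadline}. So $\theta=d$ works.

Suppose $P$ is of Type-2. Since $t$ is not blocked, $G$ does not end at an inner request of $P$, and so $q'\ge p'$. The position $\alpha$ of $q$ is less than $y$. If $\alpha\ge0$, then
\[
\int_q^{p'}z\le\frac{y-\alpha}{\Gamma}=\frac{\beta(y-\alpha)}{x}\le\frac{\beta(y-\alpha)}{x-\alpha}.
\]
If $\alpha<0$, then $y<x$ gives
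\[
\int_q^{p'}z\le\frac y\Gamma=\frac{\beta y}{x}\le\frac{\beta(y-\alpha)}{x-\alpha}.
\]
In both cases, \eqref{eq:age} gives~\eqref{eq:theta} with $\theta=p'$.
\end{proof}

\subsubsection{Paying for Each Phase}

Blocked times carry no price. The next proposition shows that they can only occur together with a large regular storage cost.

\begin{Proposition}
\label{prop:blocked}
In a Type-2 phase $P$, let $H$ be $\rho$ times the total length of the blocked times. Then $B_P\ge4H$.
\end{Proposition}

\begin{proof}
Call a server a \emph{visitor} if it has an inner request in $P$. If there is no visitor, then $H=0$. Otherwise, let $\alpha^*$ be the position of the last inner request. By~\eqref{eq:deadline}, $\alpha^*\le x-\rho\beta\le1$. Every blocked time precedes an inner request, so
\[
H\le\min\{y,\alpha^*\}\le\min\{y,1\}.
\]
We count three disjoint parts of $B_P$.

First, the leader's regular copy costs $1$. Recall that the leader's server is not a visitor.

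Second, consider the last inner request of a visitor, with time $q$, position $\alpha\le1$ and rate $\nu$. The regular copy that follows it costs $\min\{1,\nu(p'-q)\}$ during $P$. If $\alpha\le y$, then \eqref{eq:age} gives $\nu(p'-q)\ge1$. If $\alpha>y$, then \eqref{eq:age} and $x-\alpha\ge\beta$ give $\nu(p'-q)\ge1-(\alpha-y)\ge y$. So this copy costs at least $H$, for each visitor.

Third, at every blocked time, some visitor holds a regular copy and has not yet had its last inner request. Every visitor has rate at least $\rho$ by~\eqref{eq:rate}. So these copies cost at least $H$ in total.

If there are two or more visitors, we obtain $B_P\ge1+2H+H\ge4H$.

If there is exactly one visitor, then by~\eqref{eq:rate} its rate is at least $\rho x/(x-\alpha^*)\ge\rho x/(x-H)$. Since $x\le9/5$, the third part is at least
\[
\frac{xH}{x-H}\ \ge\ \frac{9H}{9-5H}\ \ge\ 3H-1 .
\]
The last inequality is equivalent to $15H^2-23H+9\ge0$, which holds because $23^2<4\cdot15\cdot9$. Hence $B_P\ge1+H+(3H-1)=4H$.
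\end{proof}

\begin{Proposition}
\label{prop:phase}
Every phase $P$ satisfies $S_P\le\delta B_P+c\int_Pz$.
\end{Proposition}

\begin{proof}
In a Type-1 phase, $S_P=0$. In a Type-2 phase, $\int_Pz=(y-H)/\Gamma$, so Proposition~\ref{prop:blocked} and~\eqref{eq:param} give
\[
\delta B_P+c\int_Pz\ \ge\ \frac H\Gamma+\frac{y-H}\Gamma=u=S_P .
\]
In a Type-3 phase, $B_P\ge1$ and $\int_Pz=\beta+(p'-d)$, so \eqref{eq:param} gives
\[
\delta B_P+c\int_Pz\ \ge\ \delta+c\beta+(p'-d)=1+\beta+(p'-d)\ \ge\ S_P .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:online} and~\ref{prop:phase},
\[
\Online\le2K+\delta\sum_PB_P+c\int_0^{t_m}z\le c\Big(K+\int_0^{t_m}z\Big).
\]
Proposition~\ref{prop:adm} gives $K=K_z$. So the right side is at most $c\cdot\OPT$ by Proposition~\ref{prop:dual}.
\end{proof}

\subsubsection{Tight Example}

Let $\gamma\ge9/4$, and take rates $1,1,\gamma$ with $s_g=s_3$. Algorithm~\ref{alg:main} moves the object to $s_1$ at time $\beta$. If a request arises at $s_2$ or $s_3$ just afterwards, the online cost tends to $x+2$ and the optimal cost tends to $x$. The ratio tends to $1+2/x=3-2/\gamma$. By Theorem~\ref{thm:lower}, no deterministic algorithm does better on this system.

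\section{A $5/2$-Competitive Algorithm for a Cheapest Initial Server}
\label{sec:second}

Theorem~\ref{thm:lower} uses an expensive initial server and a single request. We now show that ratios above $5/2$ are due only to this start-up effect.

Zuo \emph{et al.}~\cite{source} observed that a permanent copy at $s_1$, together with regular copies elsewhere, is $3$-competitive. We improve this scheme by choosing the price $z$ online and letting it control the lifetime of the other copies.

Server $s_1$ holds a copy at all times, and receives it at time $0$ if $s_g\ne s_1$. Every other server has a \emph{credit}, which is initially $0$ and is reset to $1$ by each of its requests, including $r_0$. Such a server is \emph{active} while its credit is positive, and it holds a copy exactly while it is active. Let $z(t)=1$ if at most one server is active at time $t$, and let $z(t)=0$ otherwise. The credit of an active server $s_i$ decreases at rate $\mu(s_i)-z(t)$.

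\begin{Theorem}
\label{thm:second}
Let $c'=2+\frac{\mu(s_1)}{\mu(s_2)+\mu(s_3)}\le\frac52$ if $n\ge3$, and let $c'=2$ if $n\le2$. The algorithm above satisfies $\Online\le c'\cdot\OPT$ if $s_g=s_1$, and $\Online\le c'\cdot\OPT+\lambda$ for any $s_g$.
\end{Theorem}

\begin{proof}
Let $Y$ be the total credit spent in $[0,t_m]$. During a gap $G$, a server other than $s_1$ spends $\min\{1,\int_G(\mu_G-z)\}$. It needs a transfer at the end of $G$ only if this amount is $1$. The counting in Proposition~\ref{prop:online} therefore shows that $Y\le K_z$, and that the transfers serving requests cost at most $K_z$.

Let $A$ be the set of active servers at some time. We claim that the storage cost rate satisfies
\[
1+\sum_{s\in A}\mu(s)\ \le\ (c'-1)\sum_{s\in A}\big(\mu(s)-z\big)+c'z .
\]
If $A$ is empty, this reads $1\le c'$. If $A=\{s\}$, the right side is $(c'-1)\mu(s)+1$, and $c'\ge2$. If $|A|\ge2$, then $z=0$, and the claim follows from $\sum_{s\in A}\mu(s)\ge\mu(s_2)+\mu(s_3)$.

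Integrating, the storage cost is at most $(c'-1)Y+c'\int z$. Apart from the transfer at time $0$, the online cost is thus at most $c'(K_z+\int z)$. Proposition~\ref{prop:dual} completes the proof.
\end{proof}

\section{Concluding Remarks}

We have shown that the best deterministic competitive ratio of dynamic replication is $3-2/\gamma$ for $\gamma\ge9/4$, and $\gamma$ for $2<\gamma\le2+\varepsilon_0$. This answers the question of~\cite{source} in these ranges. Between them we have
\[
3-2/\gamma\ \le\ C(\gamma)\ \le\ \min\{\gamma,19/9\}.
\]
The difference is largest at $\gamma=19/9$, where it equals $10/171$. The exact value of $C(\gamma)$ in this interval remains open. So does the best ratio for unbounded $\gamma$ when an additive constant is allowed, which Theorems~\ref{thm:near} and~\ref{thm:second} place between $2+\varepsilon_0$ and $5/2$.

\appendix

\section{Proof of Theorem~\ref{thm:near}}
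\label{app:near}

Let $\gamma=2+\varepsilon$, where $0<\varepsilon\le1/4$ is sufficiently small. All constants hidden in $O(\cdot)$ are absolute. Call the two servers of rate $1$ \emph{cheap}, and denote the three \emph{expensive} servers by $e_1,e_2,e_3$. Suppose that an algorithm satisfies $\Online\le c\cdot\OPT+b$ with $c<\gamma$. We may assume $c\ge2$.

We compare the algorithm with the average of three offline strategies, which is a standard device~\cite{borodin}. We define an excess that is bounded above, start from a point where it is nearly maximal, and then raise it by a constant.

\subsection{The Excess}

The \emph{age} of a server is its rate times the time since its last request, or $\infty$ if it has had none. A server is \emph{young} if its age is below $1$, and \emph{old} otherwise. Let $L(t)$ be the integral over $[0,t]$ of the total rate of the young servers.

A \emph{route} assigns a server to each time in $[0,t]$. It may enter a server at any time, but it may leave a server only at the time of a request there. Its \emph{cost} is the integral of the assigned server's rate over the times at which that server is old.

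Given a route of cost $D$, an offline strategy can serve all requests and keep a copy along the route until time $t$, at cost $L(t)+D+O(1)$. To see this, consider a gap $G$, which contributes $\min\{1,\mu_G|G|\}$ to $L(t)$. If $\mu_G|G|\le1$, or if the route is at the server while it is young in $G$, hold the copy throughout $G$. Otherwise, transfer the object to the server when the route enters it, or at the end of $G$ if the route does not enter. In each case, the cost is the contribution of $G$ to $L(t)$ plus its contribution to $D$. The periods before the first and after the last request of each server are treated alike, at an extra cost of $O(1)$.

A \emph{history} consists of a finite request sequence up to some time $t$, the algorithm's actions up to $t$, and three routes, of which the $k$-th ends at $e_k$. Let $D_1,D_2,D_3$ be the costs of these routes. For a server $s$ of age $a$, let $\phi(s)=\min\{a,1\}$ if the algorithm has a copy at $s$, and let $\phi(s)=1$ otherwise. The \emph{excess} of the history is
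\[
X=(\text{online cost up to }t)+\sum_s\phi(s)-c\Big(L(t)+\frac{D_1+D_2+D_3}{3}\Big).
\]
Appending a request at time $t+1$ and applying the assumed guarantee shows that $X$ is bounded above over all histories. Let $X^*$ be its supremum. Fix a history with $X>X^*-\varepsilon$, and shift the clock so that it ends at time $0$. Call increases of $X$ \emph{gains} and decreases \emph{losses}. Along any extension of this history, at every moment,
\begin{equation}
\label{eq:gain}
\text{total gains}\ \le\ \varepsilon+\text{total losses}.
\end{equation}

The adversary requests a server only after observing that it has no copy. It does so within time $\varepsilon$ of the observation, at a time distinct from all other requests. Whatever happens at that server during this delay is regarded as part of the request. While route $k$ stays at $e_k$ for each $k$, the excess changes as follows.
\begin{itemize}
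\item[(a)] A request loses at most $O(\varepsilon)$, since it involves a transfer while $\phi$ falls from $1$ to $0$.
\item[(b)] A young server of rate $\mu$ with a copy loses at rate $(c-2)\mu=O(\varepsilon)$.
\item[(c)] An old server with a copy gains at rate $1$ if it is cheap, and at rate $\gamma(1-c/3)\ge1/2$ if it is expensive.
\item[(d)] Dropping a copy at age $a$ gains $(1-a)^+$. A transfer into a server of age $a$ that is not part of a request gains at least $\min\{a,1\}$.
\item[(e)] A young server of rate $\mu$ without a copy loses at rate $c\mu$. An old server without a copy loses at rate $c\gamma/3$ if it is expensive, and has no effect if it is cheap.
\end{itemize}

\subsection{First Stage: Removing the Cheap Copies}

In this stage, route $k$ stays at $e_k$, and the adversary requests each expensive server whenever it has no copy. At time $0$, it also requests each cheap server that has no copy. At a time $h\in[2,5/2)$ chosen below, it does so once more. The stage ends at time $T=h+49/48<4$.

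We claim that the total loss in this stage is $O(\varepsilon)$. Consider first the part of the stage up to its $100$th request. The losses (a) and (b) total $O(\varepsilon)$. Outside the delays of requests, a loss (e) occurs only at a cheap server whose copy was dropped while it was young. If its first drop since its last request, or since time $0$, is at age $a<1$, then it loses at most $c(1-a)$ before its next request. By (d) and~\eqref{eq:gain}, $1-a$ is at most $\varepsilon$ plus the losses before that drop. There are at most four such first drops, so induction over them bounds the total loss by $O(\varepsilon)$.

By~\eqref{eq:gain}, the total gain is then $O(\varepsilon)$ as well. By (d), no copy is dropped before age $1-O(\varepsilon)$. Hence the stage has fewer than $100$ requests, and the claim follows.

Since the gains total $O(\varepsilon)$, (c) and (d) have the following consequences in this stage.
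\begin{itemize}
\item[(i)] A cheap server has no copy from time $1+O(\varepsilon)$ until time $h$, nor from time $h+1+O(\varepsilon)$ until time $T$. Indeed, it can hold a copy while old for only $O(\varepsilon)$ time, and a new transfer into it would gain $1$. In particular, both cheap servers are requested at time $h$, up to the delay.
\item[(ii)] Each $e_k$ is old for only $O(\varepsilon)$ time in total. It is first requested at a time $\theta_k\le1/2+O(\varepsilon)$, and afterwards its copy is always dropped at age $1\pm O(\varepsilon)$. So its requests arise at times $\theta_k+j/2\pm O(\varepsilon)$ for $j=0,1,\dots$.
\end{itemize}

The numbers $\theta_1,\theta_2,\theta_3$ are known before time $2$. Three points on a circle of length $1/2$ leave an empty open arc of length $1/6$. So the adversary can choose $h\in[2,5/2)$ such that no number $\theta_k+j/2$ with $j\in\mathbb Z$ lies in $(h+7/8,\,h+25/24)$.

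With this choice, at time $T$ no request is pending, both cheap servers are old and have no copy, and all expensive servers hold copies. The time $q_k$ of the last request at $e_k$ satisfies
\[
h+\frac12\ \le\ q_k\ \le\ h+\frac78+O(\varepsilon).
\]

\subsection{Second Stage: Silence}

The adversary now issues no request until the algorithm transfers the object to a cheap server, say at time $\tau$. This time is finite. Otherwise the algorithm would pay at least $\gamma$ per time unit forever, against $1$ offline, and a late request would contradict $c<\gamma$.

On $[T,\tau]$, let $\widetilde X$ be the excess computed with $D_1,D_2,D_3$ frozen at their values at time $T$. It changes according to (b)--(e), except that an old expensive server gains at rate $\gamma$ if it has a copy, and has no effect otherwise.

We claim that the losses of $\widetilde X$ total $O(\varepsilon)$. The losses (b) do, since all servers are old after time $T+1/2$. To bound the losses (e), suppose that the first drop at $e_j$ in this stage occurs at time $t$ and age $a<1$.

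Consider the alternative history in which the adversary answers this drop by requesting $e_j$. Let route $k$ go to $e_j$ at time $q_k$ and return to $e_k$ at this new request. By (ii), $e_j$ is old for only $O(\varepsilon)$ time between these two moments. So each route costs at most its frozen cost plus $O(\varepsilon)$, and the alternative history has excess at least $\widetilde X(t)-O(\varepsilon)$. Hence $\widetilde X(t)\le X^*+O(\varepsilon)$.

It follows that the gain $1-a$ of the drop is at most $O(\varepsilon)$ plus the earlier losses. The later losses (e) at $e_j$ are at most $c(1-a)$. There are at most three such first drops, so induction over them proves the claim.

We return to the actual sequence. The transfer at time $\tau$ goes to an old server and gains $1$. Let
\[
T'=\max_kq_k+\frac1\gamma\ \le\ h+\frac{11}8+O(\varepsilon).
\]
From $T'$ until $\tau$, the algorithm holds a copy at an old expensive server. This gains at least $\gamma(\tau-T')^+$.

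The adversary answers the transfer at time $\tau$ by requesting the \emph{other} cheap server, which had no copy before $\tau$. Let route $k$ go to that server at time $q_k$ and return to $e_k$ at this request. That server is young from time $q_k$ until at least time $h+1$. So each route costs at most its frozen cost plus $\tau-h-1+\varepsilon$. Using $c<\gamma$, the excess of the resulting history is at least
\[
X^*-O(\varepsilon)+1+\gamma(\tau-T')^+-c(\tau-h-1)
\ \ge\ X^*+1-c(T'-h-1)-O(\varepsilon)
\ \ge\ X^*+\frac14-O(\varepsilon).
\]
For $\varepsilon$ at most a sufficiently small absolute constant $\varepsilon_0$, this exceeds $X^*$, a contradiction. \qed

\end{document}
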